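# A PENALTY-INDEPENDENT REGION OF CONVERGENCE FOR THE ELASTIC MODE UNDER GROWTH AND REGULARITY OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anitescu proved that a solution $x^*$ of a mathematical program with complementarity constraints (MPCC) that has Lagrange multipliers and quadratic growth is an isolated stationary point of the elastic mode for each large penalty parameter $c$. We allow growth of any integer order $p\ge2$ and determine how the neighborhood depends on $c$. Let the objective be $C^p$, and let the constraints be $C^{p+\gamma}$ and regular of order $\gamma$. Regularity holds with $\gamma=0$ under the Mangasarian–Fromovitz condition for complementarity constraints (MFC). If some penalty function grows with order $p$, then one ball serves for all large $c$: it contains no stationary point but $x^*$, and a sequential quadratic programming method with matrices of size proportional to $c$ converges to $x^*$ from each of its points. If only the objective grows with order $p$ on the feasible set, so that multipliers need not exist, the same holds up to an error $O(c^{-1/(p+2\gamma)})$. Without regularity, growth of a penalty function and $C^q$ constraints, $q>p$, give a radius of isolation of order at least $c^{-1/(q-p)}$. For even $p$ and $\gamma$, the smoothness $p+\gamma$ and both exponents are optimal. For analytic constraints and the $L_1$ elastic mode, the common ball of isolation persists under all flat perturbations, for all smooth objectives with finite-order penalty growth, if and only if MFC holds at all nearby feasible points other than $x^*$.

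**1. Introduction.** An MPCC written as a nonlinear program violates the Mangasarian–Fromovitz constraint qualification (MFCQ) at every feasible point. The elastic mode restores MFCQ by relaxing the constraints and charging a price $c$ for the relaxation. The relaxed program can then be given to a sequential quadratic programming (SQP) method.

The basic local result is due to Anitescu [2, Theorem 3.1 and Corollary 3.2]. It assumes $C^2$ data, a nonempty Lagrange multiplier set, and quadratic growth at $x^*$. It concludes that, for each large $c$, the point $x^*$ is a local minimizer and an isolated stationary point of the relaxed program, so that an adaptive elastic mode started close enough recovers it. The neighborhood is chosen after $c$, and its size is not estimated. This matters because an adaptive method increases $c$, and the neighborhood may then shrink to a point.

Later work on MPCC has relied on linear independence or on second-order conditions. Hu and Ralph [12] study limits and attractors of the penalty method under both. Ralph and Wright [18] prove existence, uniqueness, and distance estimates near strongly stationary points that satisfy second-order sufficient conditions. The finite termination results of Anitescu, Tseng, and Wright [3] rest on the MPCC linear independence constraint qualification. A recent local analysis of SQP with complementarity subproblems [15] also assumes strong stationarity and second-order sufficiency.

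A second line of work concerns a single function. Quadratic growth isolates a stationary point for $C^2$ nonlinear programs under MFCQ [1], for cone reducible programs under metric subregularity [7], and for continuous semialgebraic functions [9]. Pham [16] treats every order of growth for semialgebraic functions. These results do not cover higher-order growth for constrained problems with finitely smooth data, and they do not address uniformity in $c$.

In this work we improve Anitescu's theorem in three respects.

- Quadratic growth of the penalty function is replaced by growth of order $p$, for $C^p$ data. No constraint qualification is needed for this (Theorem 3.2).
- If the constraints are $C^{p+\gamma}$ and regular of order $\gamma$, then both the ball of isolation and the region of convergence of an explicit SQP method are independent of $c$, for $c$ large (Theorem 3.1). We prove that the iterates stay near $x^*$, which [2] assumes.
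- Under the same regularity, Lagrange multipliers can be dispensed with. Growth on the feasible set suffices for the adaptive elastic mode to converge to $x^*$, with error $O(c^{-1/(p+2\gamma)})$.

To our knowledge the last two statements are new even for $p=2$ and $\gamma=0$.

The proofs build on known ideas. Differentiating along a selected arc is the method of [9, 16]. Comparing a smooth map with its Taylor polynomial through a gradient inequality, and proving a converse by bump perturbations, comes from the theory of sufficiency of jets [5, 14, 20]; see [17] for a recent use in unconstrained optimization. Our addition is an inequality in which the penalty parameter and the multipliers may be unbounded along the arc.

The remainder of Section 1 fixes the notation, and Section 2 proves that inequality. Section 3 contains the main theorems, a converse, and the examples that show sharpness. Section 4 gives a consequence for the global convergence theory of [2].

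**1.1. Formulation.** We consider

$$
\text{(MPCC)}\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad F_1(x)\le0,\quad F_2(x)\le0,\quad F_1(x)\circ F_2(x)\le0,
$$

where $\circ$ is the componentwise product. If there are no complementarity pairs, this is a general nonlinear program. Put $\Phi=(g,h,F_1,F_2)$, and write points of its range space as $y=(u,w,a,b)$. The feasible set is $\mathcal F=\Phi^{-1}(K)$, where

$$K=\{y\mid u\le0,\ w=0,\ a\le0,\ b\le0,\ a\circ b=0\}.$$

The columns of $\nabla\Phi$ are the gradients of the constraints. We fix $x^*\in\mathcal F$ and write $f^*=f(x^*)$ and $r=\|x-x^*\|$. The closed ball of radius $\varrho$ about $x^*$ is $B(\varrho)$, and $L$ bounds $\|\nabla f\|$ near $x^*$. Constants denoted by $C$ do not depend on $x$ or $c$.

**1.2. Elastic Programs and Their Stationary Points.** The $L_\infty$ elastic program minimizes $f(x)+c\zeta$ subject to $\zeta\ge0$ and to the bound $\zeta$ on all components of $g$, $\pm h$, $F_1$, $F_2$, and $F_1\circ F_2$. The $L_1$ program has one elastic variable for each bound. Both satisfy MFCQ. A third program, used in Section 4, relaxes only $F_1^TF_2\le0$.

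Eliminating the elastic variables leaves the penalty function

$$\psi_c=f+cP,\qquad P=\varphi\circ\Phi,\qquad \varphi(y)=\Theta(u,w,a,b,a\circ b).$$

Here $\Theta$ is, respectively, one of the convex functions

$$\Theta_\infty=\|(u^+,w,a^+,b^+,e^+)\|_\infty,\qquad \Theta_1=\|(u^+,w,a^+,b^+,e^+)\|_1,$$

$$\Theta_0=\Big(\sum_ke_k\Big)^+\ \text{ if } u,a,b\le0 \text{ and } w=0,\qquad \Theta_0=+\infty\ \text{ otherwise},$$

of the variables $(u,w,a,b,e)$. We write $\varphi_\infty,\varphi_1,\varphi_0$ accordingly. Define

$$\partial\varphi(y)=\{(\nu,\pi,\mu_1+\eta\circ b,\ \mu_2+\eta\circ a)\mid(\nu,\pi,\mu_1,\mu_2,\eta)\in\partial\Theta(u,w,a,b,a\circ b)\},\tag{1.1}$$

$$\rho_c(x)=\inf\{\|\nabla f(x)+\nabla\Phi(x)\lambda\|\mid\lambda\in c\,\partial\varphi(\Phi(x))\}.$$

We call $x$ *stationary for $c$* if $\rho_c(x)=0$. These points are exactly the $x$-components of the Karush–Kuhn–Tucker (KKT) points of the elastic program.

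For $\varphi_1$ and $\varphi_\infty$, the map $\partial\varphi$ is locally bounded and has a closed graph. Moreover, $\partial P(x)=\nabla\Phi(x)\partial\varphi(\Phi(x))$ and $\rho_c(x)=\operatorname{dist}(0,\partial\psi_c(x))$, by the chain rule for a finite convex function composed with a $C^1$ map [19, Theorem 10.6].

**1.3. Growth and Regularity Conditions.** For an integer $p\ge2$ we use two growth conditions. Each is to hold near $x^*$ for some $\sigma>0$.

- $(G_p)$: $\ f(x)\ge f^*+\sigma r^p$ for feasible $x$.
- $(E_p)$: $\ \psi_{c_0}(x)\ge f^*+\sigma r^p$ for all $x$, with some $c_0\ge0$.

Clearly $(E_p)$ implies $(G_p)$. The hypotheses of [2, Theorem 3.1] are that multipliers exist and that $\max\{f-f^*,P\}\ge\sigma r^2$. They imply $(E_2)$; see [2, (1.21), (1.22)] and [6, Theorem 3.113].

A vector $\lambda=(\nu,\pi,\alpha,\beta)$ is a *C-multiplier* at $y\in K$ if

$$\nu\ge0,\qquad \nu\circ u=0,\qquad \alpha\circ a=\beta\circ b=0,\qquad \alpha\circ\beta\ge0.$$

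*MFC* holds at $x\in\mathcal F$ if $\lambda=0$ is the only C-multiplier at $\Phi(x)$ with $\nabla\Phi(x)\lambda=0$. This condition is due to Jongen, Rückmann, and Shikhman [13]. It is implied by MPCC-MFCQ, that is, by MFCQ for the tightened program of [2]. Without complementarity pairs it is MFCQ.

For an integer $\gamma\ge0$, the constraints are *regular of order $\gamma$* at $x^*$, for the given $\varphi$, if there is $\kappa_0>0$ such that

$$\|\nabla\Phi(x)v\|\ge\kappa_0\,r^\gamma\|v\|\qquad\text{for all } x\ne x^* \text{ near } x^* \text{ and all } v\in\partial\varphi(\Phi(x)).\tag{1.2}$$

This is modeled on Kuo's condition [14]. We shall see that MFC at $x^*$ implies (1.2) with $\gamma=0$. Positive orders admit degenerate constraints. For example, the equation $x_1x_2=0$ is regular of order 1 at the origin.

**1.4. Subanalytic Arcs.** We use two standard facts on globally subanalytic sets [8]. This class contains the semialgebraic sets and the graphs of analytic maps restricted to compact balls, and it is closed under Boolean operations and projections.

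(S1) Let $Z$ be such a set, with coordinates $(s,\epsilon,z)$ and $s>0$ on $Z$. Suppose that $Z$ contains a sequence with $(s,\epsilon)\to(0,0)$. Then it contains a globally subanalytic arc $(s,\epsilon(s),z(s))$, defined for small $s>0$, with $\epsilon(s)\to0$. The component $z(s)$ may be unbounded. This is curve selection followed by definable choice.

(S2) A globally subanalytic function $U(s)$ is, for small $s>0$, either zero or a convergent Puiseux series with leading term $U_0s^e$, $U_0\neq0$. In the second case $sU'=(e+o(1))U$, and we call $e$ the exponent of $U$. In particular, $\|z'\|=O(\|z\|/s)$ for every globally subanalytic vector function $z$.

**2. A Gradient Inequality That Is Uniform in the Penalty Parameter.** Except in Lemma 2.3, the function $\varphi$ in this section is any of $\varphi_1,\varphi_\infty,\varphi_0$.

**2.1. Multipliers of the Elastic Programs.**

LEMMA 2.1.

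1. *Let $y(s)$ be an arc on which $\varphi$ is finite. If $y$ and $\varphi\circ y$ are differentiable at $s$, then $(\varphi\circ y)'(s)=v^Ty'(s)$ for all $v\in\partial\varphi(y(s))$.*
2. *For $y$ in a bounded set and $v\in\partial\varphi(y)$, we have $\sqrt{\varphi(y)}\le C\|v\|$.*
3. *If $y^j\to\bar y\in K$, $c_j>0$, $\lambda^j\in c_j\partial\varphi(y^j)$, and $\lambda^j\to\lambda$, then $\lambda$ is a C-multiplier at $\bar y$.*
4. *For $C^1$ constraints, MFC at $x^*$ implies regularity of order $0$.*

**Proof.** By the convexity of $\Theta$, each $v\in\partial\varphi(y)$ satisfies

$$\varphi(\tilde y)\ge\varphi(y)+v^T(\tilde y-y)-o(\|\tilde y-y\|).\tag{2.1}$$

Applying (2.1) along the arc in both directions proves part 1.

For part 2, construct $\bar y\in K$ from $y$ as follows. Replace $u$ by $\min\{u,0\}$ and $w$ by $0$. In each pair $(a_k,b_k)$, replace the larger entry by $0$ and the other entry by its minimum with $0$. Inspection of the signs of $a_k,b_k$ gives

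$$\|y-\bar y\|^2\le C\varphi(y),\qquad \varphi(y+\tau(\bar y-y))\le(1-\tau)\varphi(y)\quad(0\le\tau\le1).$$

By (2.1), $\varphi(y)\le\|v\|\,\|y-\bar y\|$, and part 2 follows.

For part 3, note that the multipliers in (1.1) satisfy $\nu,\mu_1,\mu_2,\eta\ge0$ and

$$\nu\circ u\ge0,\qquad \mu_1\circ a\ge0,\qquad \mu_2\circ b\ge0,\qquad \eta\circ a\circ b\ge0.\tag{2.2}$$

These relations survive multiplication of the multipliers by $c_j$, and they give the conditions on $\nu$ in the limit. Fix a pair and drop the indices. Then $\alpha=\mu_1+\eta b$ and $\beta=\mu_2+\eta a$, so

$$\alpha\beta=\mu_1\mu_2+\eta(\mu_1a+\mu_2b)+\eta^2ab\ge0 .$$

If $\bar b<0$, then $\bar a=0$, and $\mu_2=0$ for large $j$. Hence $0\le\beta b=\eta ab\le\alpha a\to0$. The case $\bar a<0$ is symmetric.

Finally, suppose that (1.2) fails with $\gamma=0$. Then there are $x_j\to x^*$ and unit vectors $\lambda^j\in c_j\partial\varphi(\Phi(x_j))$, $c_j>0$, with $\nabla\Phi(x_j)\lambda^j\to0$. By part 3, any accumulation point of $\lambda^j$ violates MFC. ⋄

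**2.2. The Inequality.** Let $\Phi$ be $C^q$, $q\ge1$, and let $T$ be its Taylor polynomial of degree $q$ at $x^*$. Put

$$\omega(\varrho)=\max_{x\in B(\varrho)}\|\nabla\Phi(x)-\nabla T(x)\|.$$

Then $\omega(r)=o(r^{q-1})$ and $\|\Phi(x)-T(x)\|\le r\,\omega(r)$. The next theorem is pointwise: growth is required only at the point under consideration.

THEOREM 2.2. *Let $f$ be $C^p$, $p\ge2$. Let $\sigma>0$, $c_0\ge0$, and $0<\kappa<p\sigma^{1/p}$. There is $\delta>0$ with the following property. Suppose that $0<r\le\delta$, $c\ge c_0+1$, $\lambda\in c\,\partial\varphi(\Phi(x))$, and $\xi=\nabla f(x)+\nabla\Phi(x)\lambda$. If*

$$\psi_{c_0}(x)\ge f^*+\sigma r^p\qquad\text{and}\qquad\|\lambda\|\,\omega(r)\le\delta\,(r^{p-1}+\|\xi\|),\tag{2.3}$$

*then $\|\xi\|\ge\kappa\,(\psi_c(x)-f^*)^{1-1/p}$.*

**Proof.** We may assume that $x^*=0$ and $f^*=0$. Let $f_0$ be the Taylor polynomial of $f$ of degree $p$. Choose $M$ such that $|f(x)|+P(x)\le Mr$ for all small $x$ with $P(x)<\infty$.

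Let $Z$ be the set of tuples $(s,\epsilon,x,t,y,v,c,\xi)$ with $s=\|x\|>0$, $c\ge c_0+1$, $v\in\partial\varphi(y)$, and

$$
\begin{aligned}
&|t-f_0(x)|\le\epsilon s^p,\qquad c\|v\|\,\|y-T(x)\|\le\epsilon s\,(s^{p-1}+\|\xi\|),\\
&\|\xi-\nabla f_0(x)-c\nabla T(x)v\|\le\epsilon\,(s^{p-1}+\|\xi\|),
\end{aligned}\tag{2.4}
$$

$$|t|+\varphi(y)\le Ms,\qquad t+c_0\varphi(y)\ge\sigma s^p,\qquad\|\xi\|<\kappa\,(t+c\varphi(y))^{1-1/p}.\tag{2.5}$$

The values of $f$ and $\Phi$ have been replaced by the free variables $t$ and $y$, so $Z$ is semialgebraic.

Suppose that the theorem is false, and take a counterexample for each $\delta=1/j$. Put $t=f(x)$, $y=\Phi(x)$, and $v=\lambda/c$. By Taylor's theorem and (2.3), we obtain a sequence in $Z$ with $(s,\epsilon)\to(0,0)$. By (S1), $Z$ contains an arc parameterized by $s$ on which $\epsilon\to0$. Since $\|x(s)\|=s$, (S2) gives $\|x'(s)\|\to1$.

Let $V(s)=\varphi(y(s))$. By Lemma 2.1, $V'=v^Ty'$. Therefore

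$$t'+cV'=\big(\nabla f_0(x)+c\nabla T(x)v\big)^Tx'+\big(t-f_0(x)\big)'+c\,v^T\big(y-T(x)\big)'.$$

We apply (S2) to $t-f_0(x)$ and to $y-T(x)$, and use (2.4). This gives

$$t'+cV'\le(1+o(1))\|\xi\|+o(s^{p-1}).\tag{2.6}$$

Neither $c(s)$ nor $v(s)$ has been differentiated, and neither needs to be bounded.

Put $U=t+c_0V$ and $\Psi=U+(c-c_0)V$. By (2.5), the exponent $e_1$ of $U$ lies in $[1,p]$, and the exponent $e_2$ of $V$ is at least 1. If $V\equiv0$, we set $e_2=p$. Let $e=\min\{e_1,e_2\}$. Since $U$ and $(c-c_0)V$ are nonnegative,

$$s\,(t'+cV')=sU'+(c-c_0)\,sV'\ge(e-o(1))\,\Psi .$$

We combine this with (2.6), with $\|\xi\|<\kappa\Psi^{1-1/p}$, and with $s^{p-1}\le(\Psi/\sigma)^{1-1/p}$. The result is

$$(e-o(1))\,(\Psi/s^p)^{1/p}\le\kappa+o(1).\tag{2.7}$$

Since $e\ge1$, it follows that $\Psi=O(s^p)$. But $\Psi\ge U+V$, so $e_1,e_2\ge p$, and hence $e=p$. Now (2.7) and $\Psi\ge\sigma s^p$ give $p\sigma^{1/p}\le\kappa$, a contradiction. ⋄

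**2.3. Consequences for the Infeasibility Measure.**

LEMMA 2.3. *Let $\varphi$ be $\varphi_1$ or $\varphi_\infty$. Let $\Phi$ be $C^{\gamma+1}$ and regular of order $\gamma$, and put $\theta=1-1/(2\gamma+2)$. Then, for $x$ near $x^*$ and $v\in\partial\varphi(\Phi(x))$,*

$$P(x)^\theta\le C\|\nabla\Phi(x)v\|,\tag{2.8}$$

$$r^\gamma\operatorname{dist}(x,\mathcal F)\le C\sqrt{P(x)}.\tag{2.9}$$

**Proof.** Let $x\ne x^*$. By (1.2) and Lemma 2.1, there is $\kappa_1>0$ with

$$\|\nabla\Phi(x)v\|\ge\kappa_1r^\gamma\sqrt{P(x)}.\tag{2.10}$$

If $P(x)\le r^{2\gamma+2}$, this gives (2.8). Otherwise we apply Theorem 2.2 with $f=0$, $p=2\gamma+2$, $q=\gamma+1$, $\sigma=c_0=1$, $c=2$, and $\lambda=2v$. The second condition in (2.3) holds for small $r$, because $\|\lambda\|\le\|\xi\|/(\kappa_0r^\gamma)$ and $\omega(r)=o(r^\gamma)$. The conclusion is again (2.8).

For (2.9), let $A=\kappa_1(r/2)^\gamma/4$. Let $z$ minimize $\sqrt{P(z)}+A\|z-x\|$ subject to $\|z-x\|\le r/2$. Then $A\|z-x\|\le\sqrt{P(x)}$.

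If $z$ is infeasible and $\|z-x\|<r/2$, Fermat's rule gives $v\in\partial\varphi(\Phi(z))$ with $\|\nabla\Phi(z)v\|\le2A\sqrt{P(z)}$. This contradicts (2.10) at $z$. Hence either $z\in\mathcal F$ or $2\|z-x\|=r$. In both cases $\operatorname{dist}(x,\mathcal F)\le2\|z-x\|\le2\sqrt{P(x)}/A$. ⋄

**3. The Elastic Mode.** In this section $\varphi$ is $\varphi_1$ or $\varphi_\infty$. Let $G=(\Phi,F_1\circ F_2)$, and consider the linearized penalty function

$$\ell_c(x;d)=f(x)+\nabla f(x)^Td+c\,\Theta\big(G(x)+\nabla G(x)^Td\big).$$

For $C^2$ data there is $L_1>0$ such that, for $c\ge1$ and $x,z$ in a fixed ball about $x^*$,

$$|\psi_c(z)-\ell_c(x;z-x)|\le\tfrac12L_1c\,\|z-x\|^2.\tag{3.1}$$

Fix $L_2\ge L_1$. We study the SQP iteration

$$x_{j+1}=x_j+d_j,\qquad d_j=\arg\min_d\ \ell_c(x_j;d)+\tfrac12d^TW_jd,\tag{3.2}$$

where the $W_j$ are arbitrary symmetric matrices with $L_1cI\preceq W_j\preceq L_2cI$. Each subproblem is a convex quadratic program, as in Fletcher's method [11]. The adaptive strategy in Table 3.1 is that of [2], with this solver and an arbitrary update of $c$.

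TABLE 3.1. *An adaptive elastic mode*

> 1. Choose $x_0$ and $c$.
> 2. Run (3.2) from $x_0$, and let $x^c$ be an accumulation point.
> 3. If $P(x^c)=0$, stop. Otherwise put $x_0=x^c$, increase $c$ by at least 1, and return to step 2.

THEOREM 3.1. *Let $p\ge2$ and $\gamma\ge0$ be integers. Assume that*

- *$f$ is $C^p$ and $\Phi$ is $C^{p+\gamma}$,*
- *the constraints are regular of order $\gamma$ at $x^*$ (for $\gamma=0$, MFC suffices), and*
- *$(G_p)$ holds at $x^*$.*

*Then there are positive constants $r_1$, $r_2$, $\bar c$, and $C$, independent of $c$, for which the following hold.*

1. *If $c\ge1$ and $x\in B(r_1)$, $x\ne x^*$, is stationary for $c$, then $x$ is infeasible and*
$$\|x-x^*\|\le C\,c^{-1/(p+2\gamma)}.$$

2. *Suppose that $(E_p)$ holds with constants $c_0$ and $\sigma$, and fix $0<\kappa<p\sigma^{1/p}$. Then $r_1$ can be chosen so that, for all $c\ge c_0+1$ and $x\in B(r_1)$,*
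$$\rho_c(x)\ge\kappa\,(\psi_c(x)-f^*)^{1-1/p}\ge\kappa\,\sigma^{1-1/p}\|x-x^*\|^{p-1}.\tag{3.3}$$
*In particular, $x^*$ is the only stationary point in $B(r_1)$ for every such $c$.*

3. *For all $c\ge\bar c$ and $x_0\in B(r_2)$, the iterates (3.2) stay in $B(r_1)$, and their accumulation points are stationary for $c$. Under $(E_p)$ they converge to $x^*$. The convergence is R-linear if $p=2$, and $\|x_j-x^*\|=O(j^{-1/(p-2)})$ if $p>2$, with constants that may depend on $c$.*

4. *Started with $c\ge\bar c$ and $x_0\in B(r_2)$, the strategy of Table 3.1 either stops at $x^*$ or generates points $x^c\to x^*$ that obey the bound in part 1. Under $(E_p)$ it stops at $x^*$ without increasing $c$.*

**Proof: Stationary points.** We use Theorem 2.2 with $q=p+\gamma$. Let $x\neq x^*$, $\lambda\in c\,\partial\varphi(\Phi(x))$, and $\xi=\nabla f(x)+\nabla\Phi(x)\lambda$. Regularity gives

$$\kappa_0r^\gamma\|\lambda\|\le\|\xi\|+L.\tag{3.4}$$

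Hence $\|\lambda\|\,\omega(r)\le o(r^{p-1})(\|\xi\|+L)$. The second condition in (2.3) therefore holds on a ball that does not depend on $c$. Under $(E_p)$ so does the first, which proves (3.3). Moreover, $x^*$ is stationary because it is a local minimizer of $\psi_c$. This proves part 2.

For part 1, let $\sigma$ be the constant in $(G_p)$, and put $\sigma_1=2^{-p}\sigma/(1+L)$. We claim that, for small $r$,

$$f(x)-f^*\ge\sigma_1r^p\qquad\text{or}\qquad\operatorname{dist}(x,\mathcal F)\ge\sigma_1r^p.\tag{3.5}$$

Indeed, suppose that some $z\in\mathcal F$ satisfies $\|z-x\|<\sigma_1r^p\le r/2$. Then $f(x)-f^*\ge\sigma(r/2)^p-L\sigma_1r^p=\sigma_1r^p$.

Now let $x\ne x^*$ be stationary for $c\ge1$, and choose $\lambda=cv$ with $\xi=0$. Theorem 2.2, with $c_0=0$ and $\sigma_1$ in place of $\sigma$, excludes the first alternative in (3.5). So $x$ is infeasible. By (2.9), Lemma 2.1, and (3.4),

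$$\sigma_1r^{p+\gamma}\le C\sqrt{P(x)}\le C'\|v\|\le\frac{C''}{c\,r^\gamma}.$$

This proves part 1.

**Proof: One step of the iteration.** Decrease $r_1$ so that (3.1), (2.8), and $(G_p)$ hold on $B(r_1)$, and put $\varrho=r_1/3$. Let $x\in B(\varrho)$ satisfy $\psi_c(x)\le\psi_c(x_0)$. Let $d$ be the step at $x$, and put $x^+=x+d$.

Comparing $d$ with $0$ in (3.2) gives $\frac12L_1c\|d\|^2\le cP(x)+L\|d\|$. We also have $P(x)\le P(x_0)+2L\varrho/c$. Hence $\|d\|\le\varrho/2$, provided that $r_2$ is small and $\bar c$ is large.

By (3.1) and the strong convexity of the subproblem,

$$\psi_c(x^+)+\tfrac12L_1c\|z-x^+\|^2\le\psi_c(z)+L_2c\|z-x\|^2\qquad\text{for } z\in B(r_1).\tag{3.6}$$

The choice $z=x$ gives

$$\psi_c(x^+)\le\psi_c(x)-\tfrac12L_1c\|d\|^2.\tag{3.7}$$

In the manner of [10], we next find a nearly stationary point close to $x$. Let $\hat x$ minimize $\psi_c(z)+2L_2c\|z-x\|^2$ subject to $\|z-x\|\le2\|d\|$. Comparing $\hat x$ with $x^+$ and using (3.6) at $z=\hat x$, we obtain $\|\hat x-x\|\le\sqrt2\,\|d\|$. Fermat's rule and (3.6) now yield

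$$\rho_c(\hat x)\le6L_2c\|d\|,\qquad\psi_c(x^+)\le\psi_c(\hat x)+2L_2c\|d\|^2.\tag{3.8}$$

If $d=0$, then $x$ is stationary, and (3.8) holds with $\hat x=x$.

Divide both inequalities in (3.8) by $c$. With (2.8), the first gives $P(\hat x)^\theta\le C(\|d\|+1/c)$. The second gives $P(x^+)\le P(\hat x)+C(\|d\|+1/c)^2$. Since $1/\theta\le2$, there is a constant $C_1$, independent of $c$, such that

$$P(x^+)^\theta\le C_1(\|d\|+1/c).\tag{3.9}$$

**Proof: The iterates stay near $x^*$.** On the compact shell $\varrho/2\le r\le\varrho$, we have $f>f^*$ wherever $P=0$. Hence there is $\varepsilon_0>0$ such that $\psi_c\ge f^*+\varepsilon_0$ on the shell for all large $c$. Steps have length at most $\varrho/2$, and they decrease $\psi_c$. Therefore, once an iterate satisfies

$$x_j\in B(\varrho/2),\qquad\psi_c(x_j)<f^*+\varepsilon_0,\tag{3.10}$$

so do all later ones. The point $x_0$ need not satisfy (3.10), because $cP(x_0)$ can be arbitrarily large. We show that (3.10) is reached along a short path.

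Put $P_j=P(x_j)$ and $A=\max\{1,4L/L_1\}$. Let $N$ be the first index for which $x_N\notin B(\varrho/2)$ or $\|d_N\|<A/c$. For $j<N$, (3.7) and (3.9) give

$$P_j-P_{j+1}\ge\tfrac12L_1\|d_j\|^2-\frac Lc\|d_j\|\ge\tfrac14L_1\|d_j\|^2,\qquad P_{j+1}^\theta\le2C_1\|d_j\|.$$

In particular, $N$ is finite. We now use the summation argument of [4], applied to $P$ and not to $\psi_c$. For $1\le j<N$, concavity gives

$$P_j^{1-\theta}-P_{j+1}^{1-\theta}\ge(1-\theta)\,\frac{P_j-P_{j+1}}{P_j^\theta}\ge\frac{\|d_j\|^2}{C\|d_{j-1}\|}\ge\frac{2\|d_j\|-\|d_{j-1}\|}{C}.$$

If $N\ge1$, we also have $\|d_0\|\le2\sqrt{P_0/L_1}$. Summing, we obtain $\|x_N-x_0\|\le CP_0^{1-\theta}$, with $C$ independent of $c$.

For small $r_2$ this forces $x_N\in B(\varrho/2)$, and therefore $\|d_N\|<A/c$. By (3.9),

$$\|x_{N+1}-x^*\|\le r_2+CP_0^{1-\theta}+A/c,\qquad cP_{N+1}\le C\,c^{1-1/\theta}.$$

Since $\theta<1$, both bounds tend to zero as $r_2\to0$ and $c\to\infty$. So $x_{N+1}$ satisfies (3.10) if $r_2$ is small and $\bar c$ is large. All iterates then lie in $B(\varrho/2)$.

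**Proof: Convergence.** By (3.7), $d_j\to0$. By (3.8) and the lower semicontinuity of $\rho_c$, every accumulation point is stationary.

Assume $(E_p)$, take $\bar c\ge c_0+1$, and put $\Delta_j=\psi_c(x_j)-f^*$. By (3.3) at $\hat x$ and (3.8), $\Delta_{j+1}\le C_c\|d_j\|^{p/(p-1)}$ for a constant $C_c$ that depends on $c$. With (3.7), this gives

$$\Delta_j-\Delta_{j+1}\ge\kappa_c\,\Delta_{j+1}^{2-2/p},\qquad\kappa_c>0.$$

For $p=2$ the decrease is geometric. For $p>2$, put $e=1-2/p$. As long as $\Delta_{j+1}>0$, the difference $\Delta_{j+1}^{-e}-\Delta_j^{-e}$ is at least $e\kappa_c2^{-1-e}$ if $\Delta_{j+1}\ge\Delta_j/2$, and at least $(2^e-1)\Delta_0^{-e}$ otherwise. Hence $\Delta_j=O(j^{-1/e})$. Since $\sigma\|x_j-x^*\|^p\le\Delta_j$, part 3 follows.

Finally, enlarge $\bar c$ so that the bound in part 1 is at most $r_2$ for $c\ge\bar c$. Then each $x^c$ lies in $B(r_2)$, and part 3 applies again to the next value of $c$. By part 1, a feasible $x^c$ equals $x^*$. This proves part 4. ⋄

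Without regularity, the neighborhood may depend on $c$, but we can bound the speed at which it shrinks.

THEOREM 3.2. *Let $q\ge p\ge2$. Assume that $f$ is $C^p$, that $\Phi$ is $C^q$, and that $(E_p)$ holds. For every $M>0$ and $0<\kappa<p\sigma^{1/p}$ there is $r_0>0$ such that (3.3) holds whenever*

$$c\ge c_0+1,\qquad r\le r_0,\qquad c\,r^{q-p}\le M.$$

*Thus, for every $c\ge c_0+1$, the point $x^*$ is an isolated stationary point, and (3.2) converges to it, at the rates in Theorem 3.1, from a neighborhood that may depend on $c$. If $q>p$, there is no other stationary point within distance $\min\{r_0,(M/c)^{1/(q-p)}\}$.*

**Proof.** Since $\partial\varphi$ is locally bounded, $\|\lambda\|\le Cc$ for $\lambda\in c\,\partial\varphi(\Phi(x))$. Hence $\|\lambda\|\,\omega(r)\le CM\cdot o(r^{p-1})$, and Theorem 2.2 gives (3.3).

Now fix $c$. The steps of (3.2) are bounded near $x^*$. Any limit $d$ of steps taken at points tending to $x^*$ satisfies $\ell_c(x^*;d)+\frac12L_1c\|d\|^2\le\ell_c(x^*;0)$. Since $x^*$ is stationary, $0$ minimizes the convex function $\ell_c(x^*;\cdot)$, so $d=0$. Steps are therefore short near $x^*$, and (3.7) and (3.8) hold there. By (3.7) and $(E_p)$, iterates that start close enough to $x^*$ stay in any prescribed ball. The rates follow as before. ⋄

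**Discussion**

- If $c\ge c_0+1$ and $\zeta\ge P(x)$, then $(E_p)$ gives $f(x)+c\zeta\ge f^*+\sigma r^p+\zeta$. So the elastic program has growth of order $p$ in all its variables. The case $p=q=2$ of Theorem 3.2 thus recovers [2, Theorem 3.1], with (3.2) as the solver.
- A KKT point of (MPCC) is stationary for all large $c$. By part 1 of Theorem 3.1, $B(r_1)$ contains no KKT point other than possibly $x^*$. For nonlinear programs with $C^p$ data under MFCQ, this extends the isolation theorem of [1] to every order $p\ge2$.
- In Theorem 3.1, suppose that $x^*$ is merely a local minimizer of $\psi_{c_0}$. Then $\psi_{c_0+1}\ge\max\{f,f^*+P\}$ near $x^*$, and (3.5) and (2.9) give $(E_{2p+2\gamma})$. For $C^\infty$ data, exactness of the penalty therefore suffices for recovery of $x^*$ with a finite parameter.
- The example [2, (2.15)] has no Lagrange multiplier, so it lies outside Anitescu's theorem. It satisfies MFC and $(G_2)$, so Theorem 3.1 applies to it.
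- The constants $r_1$, $r_2$, and $\bar c$ are not explicit, and no superlinear rate is claimed.

**3.1. When Is the Neighborhood Independent of the Penalty Parameter?** We now show that a regularity assumption cannot be avoided. A $C^\infty$ map is *flat* at $x^*$ if it vanishes there together with all its derivatives. In this subsection $\varphi=\varphi_1$.

LEMMA 3.3. *Let $\Phi_0$ be $C^\infty$. Suppose that MFC fails for $\Phi_0$ at feasible points $x_j\to x^*$, $x_j\ne x^*$. Then there is a map $E$, flat at $x^*$, with the following property. For the objective $\|x-x^*\|^2$ and the constraints $\Phi_0+E$, the points of a subsequence of $x_j$ are stationary for parameters $c_j\to\infty$.*

**Proof.** Put $s_j=\|x_j-x^*\|$. After passing to a subsequence, $s_1\le1/2$ and $s_{j+1}\le s_j/4$. Let $\lambda_j=(\nu,\pi,\alpha,\beta)$ be a unit C-multiplier with $\nabla\Phi_0(x_j)\lambda_j=0$.

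For $\tau_j>0$, define $y_j$ by changing $\Phi_0(x_j)$ only in those pairs with $a_k=b_k=0$ and $\alpha_k,\beta_k\le0$. In these pairs we put $(a_k,b_k)=\tau_j(\beta_k,\alpha_k)$. We claim that $\tau_j\lambda_j\in\partial\varphi_1(y_j)$ for small $\tau_j$. This is clear for the components $\nu$ and $\pi$. For the pairs, make the following choices in (1.1).

- In a changed pair, take $\mu_{1k}=\mu_{2k}=0$ and $\eta_k=1$.
- In any other pair with $a_k=b_k=0$, take $(\mu_{1k},\mu_{2k})=\tau_j(\alpha_k,\beta_k)$ and $\eta_k=0$.
- If $a_k=0>b_k$, take $\mu_{1k}=\tau_j\max\{\alpha_k,0\}$, $\mu_{2k}=0$, and $\eta_k=\tau_j\max\{-\alpha_k,0\}/|b_k|$. The case $b_k=0>a_k$ is symmetric.

Fix such a $\tau_j\le s_j^{\,j}$, and put $c_j=\tau_j^{-2}$. Let $\chi$ be a smooth function that equals 1 near $0$ and is supported in the ball of radius $1/2$. Define

$$E(x)=\sum_j\chi\Big(\frac{x-x_j}{s_j}\Big)\Big[y_j-\Phi_0(x_j)-2\tau_j\lambda_j\,(x_j-x^*)^T(x-x_j)\Big].$$

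The terms have disjoint supports, and the derivatives of order $l$ of the $j$th term are $O(s_j^{\,j-l})$. Hence $E$ is smooth and flat at $x^*$.

Let $\Phi=\Phi_0+E$. Then $\Phi(x_j)=y_j$, and $\lambda_j/\tau_j\in c_j\partial\varphi_1(y_j)$. Moreover, $\nabla\Phi(x_j)\lambda_j/\tau_j=-2(x_j-x^*)$. So $x_j$ is stationary for $c_j$. ⋄

The problem in Lemma 3.3 satisfies all the hypotheses of [2, Theorem 3.1]. Yet it has neither a ball of isolation nor a region of convergence common to all large $c$, since (3.2) does not move from a stationary point.

If MFC fails at $x^*$ itself, we can add a variable on which $\Phi_0$ does not depend, and the lemma applies. In this sense, MFC is the weakest condition on the values and gradients of the constraints at $x^*$ that guarantees a common ball. With all derivatives available, we obtain a characterization.

THEOREM 3.4. *Let $\Phi_0$ be real analytic near $x^*$, with $\Phi_0(x^*)\in K$. For the $L_1$ elastic mode, the following are equivalent.*

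1. *MFC holds for $\Phi_0$ at every feasible point $x\ne x^*$ near $x^*$.*
2. *For some $\gamma$, every $C^{\gamma+1}$ map with the same Taylor polynomial of degree $\gamma+1$ at $x^*$ as $\Phi_0$ is regular of order $\gamma$.*
3. *For all constraints $\Phi_0+E$ with $E$ flat at $x^*$, and every $C^\infty$ objective for which some $(E_p)$ holds, there is a ball in which $x^*$ is the only stationary point for all large $c$.*

**Proof.** Theorem 3.1 shows that 2 implies 3, and Lemma 3.3 shows that 3 implies 1. Assume 1, and define the globally subanalytic function

$$m(s)=\inf\Big\{\frac{\|\nabla\Phi_0(x)v\|}{\|v\|}+\|y-\Phi_0(x)\|\ \Big|\ \|x-x^*\|=s,\ \ y\text{ arbitrary},\ \ 0\ne v\in\partial\varphi(y)\Big\}.$$

Suppose that $m(s)=0$ for a small $s>0$. A minimizing sequence has a subsequence on which $x$ converges to some $\bar x$ and $y\to\Phi_0(\bar x)$. If $\bar x$ were feasible, part 3 of Lemma 2.1, applied to $v/\|v\|$, would contradict MFC at $\bar x$. So $\bar x$ is infeasible. Since $\partial\varphi$ is locally bounded and closed, there is $\bar v\in\partial\varphi(\Phi_0(\bar x))$ with $\nabla\Phi_0(\bar x)\bar v=0$.

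If this happened for arbitrarily small $s$, then (S1) would give an arc of such pairs $(\bar x,\bar v)$ with $\bar x\to x^*$. By part 1 of Lemma 2.1, $\varphi\circ\Phi_0$ would be constant along the arc. The constant would be $\varphi(\Phi_0(x^*))=0$, which contradicts infeasibility.

Thus $m(s)>0$ for small $s$. By (S2), $m(s)\ge2\kappa_0s^\gamma$ for some $\kappa_0>0$ and some integer $\gamma\ge0$. Let $\Phi=\Phi_0+E$ be a map as in statement 2. Then $\|E(x)\|+\|\nabla E(x)\|=o(r^\gamma)$. Taking $y=\Phi(x)$ in the definition of $m$, we obtain for small $r$ and $v\in\partial\varphi(\Phi(x))$ that

$$\|\nabla\Phi(x)v\|\ge\big(m(r)-\|E(x)\|-\|\nabla E(x)\|\big)\|v\|\ge\kappa_0r^\gamma\|v\|.$$

This is statement 2. ⋄

**3.2. Examples of Sharpness.** In the following examples $p\ge2$ and $\gamma\ge0$ are even, $x^*=0$, and $\varphi$ is $\varphi_1$ or $\varphi_\infty$. Terms that contain a logarithm are extended by zero.

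**3.2.1. The smoothness $p+\gamma$ is needed.** Let $x=(z,t)$ and

$$f=t,\qquad g=z^p-t,\qquad h=\|x\|^\gamma t-z^{p+\gamma}\big(3+\sin(5p\log|z|)\big).$$

The constraints are $C^{p+\gamma-1}$, with locally Lipschitz derivatives of that order. Since $\psi_2\ge z^p+|t-z^p|$, condition $(E_p)$ holds.

To check regularity, let $v=(\nu,\pi)\in\partial\varphi(\Phi(x))$, with $x\ne0$ small. If $\nu>0$, then $g(x)\ge0$, so $h(x)<0$ and $\pi\le0$. Also $\partial_th\ge r^\gamma$. Hence the $t$-component $-\nu+\pi\,\partial_th$ of $\nabla\Phi(x)v$ has modulus at least $\nu+r^\gamma|\pi|$. This proves (1.2).

For small $z>0$, the equation $h=0$ defines a smooth feasible curve

$$t(z)=\big(3+\sin(5p\log z)+o(1)\big)z^p .$$

While the sine falls from $1$ to $-1$, the factor $z^p$ grows by $\exp(\pi/5)<2$. So $t(z)$ is not monotone on any interval $(0,\epsilon)$, and it has critical points $z_j\to0$. Each gives a KKT point, which is stationary for all large $c$. Parts 1 and 2 of Theorem 3.1 therefore fail.

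**3.2.2. The radius in Theorem 3.2.** Let $p<q<s<q+1$, and consider in one variable

$$f=x^p,\qquad h=|x|^s\sin(\log|x|).$$

The constraint is $C^q$, and $(E_p)$ holds with $c_0=0$. At a zero $x_j=\exp(-j\pi)$ of $h$, we have $|h'(x_j)|=x_j^{s-1}$. So $x_j$ is stationary as soon as $c\,x_j^{s-p}\ge p$. For large $c$ there is therefore a nonzero stationary point within distance $\exp(\pi)(p/c)^{1/(s-p)}$ of the origin. Since $s$ can be arbitrarily close to $q$, the exponent $1/(q-p)$ cannot be lowered.

**3.2.3. The error bound in Theorem 3.1.** Let $x=(z,t,a,b)$, $f=t$, $F_1=\|x\|^\gamma a$, $F_2=\|x\|^\gamma b$, and

$$g_1=-z^p-t,\qquad g_2=z^p+3a-b-t,\qquad g_3=z^p-a+3b-t.$$

Feasible points satisfy $t\ge z^p+|a|+|b|$, so $(G_p)$ holds.

To check regularity, let $v=(\nu,\alpha,\beta)\in\partial\varphi(\Phi(x))$. Put $\xi=\nabla\Phi(x)v$ and $S=\alpha F_1+\beta F_2$. By (2.2), $S\ge0$ and $\nu_ig_i\ge0$. With $e_a,e_b$ the coordinate vectors of $a$ and $b$, we have

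$$\xi=\sum_i\nu_i\nabla g_i+r^\gamma(\alpha e_a+\beta e_b)+\gamma S\,x/r^2.$$

The inner product with $x$ gives $S/r\le\|\xi\|+(p-1)r^{p-1}\|\nu\|_1$. The $t$-component gives $\|\nu\|_1\le\|\xi\|+\gamma S/r$. For small $r$ it follows that $\|\nu\|_1+S/r\le C\|\xi\|$, and then that $r^\gamma(|\alpha|+|\beta|)\le C\|\xi\|$. This proves (1.2).

At the point $(z,-z^p,-z^p,-z^p)$ all $g_i$ vanish, and $\psi_c\le-z^p+Ccz^{2p+2\gamma}$ for small $z>0$. The choice $z^{p+2\gamma}=1/(2Cc)$ shows that the minimum of $\psi_c$ over $B(r_1)$ is at most $-\frac12(2Cc)^{-p/(p+2\gamma)}$ for large $c$. On the other hand, $\psi_c\ge t+g_1^+\ge-z^p$ for $c\ge1$.

For large $c$ the minimizer is interior, by the compactness argument that preceded (3.10). It is therefore a stationary point, and its distance from $x^*$ is at least a constant multiple of $c^{-1/(p+2\gamma)}$.

**4. Global Convergence for Mixed P Variational Inequalities.** In [2, Section 4] the variables are $x=(x_{\rm p},a,b,z)$, and the constraints are

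$$g(x_{\rm p})\le0,\qquad h(x_{\rm p})=0,\qquad H(x_{\rm p},a,b,z)=0,\qquad a,b\le0,\qquad a^Tb\le0.$$

Here $H$ has $\dim a+\dim z$ components. The constraints $g,h$ satisfy MFCQ. The partition $[\nabla_aH^T\ \nabla_bH^T\ \nabla_zH^T]$ has the mixed P property: each nonzero vector $(\tilde a,\tilde b,\tilde z)$ in its null space has $\tilde a_k\tilde b_k>0$ for some $k$.

Only the last constraint is relaxed, so $\varphi=\varphi_0$. The algorithm of [2, Table 4.1] computes a stationary point $x_j$ for each of the parameters $c_1<c_2<\cdots$, where $c_j\to\infty$. It stops when $x_j$ is feasible. By [2, Theorem 4.6], the accumulation points of an infinite run are C-stationary. The next result assumes nothing about the starting point or $c_1$.

THEOREM 4.1. *Under these assumptions, let the data be $C^p$, $p\ge2$. Let $x^*$ be a feasible accumulation point of an infinite run. Then $(E_p)$ fails at $x^*$. If $(G_p)$ holds at $x^*$, then all $x_j$ with $c_j\ge1$ that lie in a fixed ball about $x^*$ satisfy $\|x_j-x^*\|\le Cc_j^{-1/p}$.*

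**Proof.** We first verify MFC, by the argument in the proof of [2, Theorem 4.4]. Let $\lambda$ be a C-multiplier with $\nabla\Phi(x^*)\lambda=0$, and let $\vartheta$ be its component for $H$. Then

$$\nabla_aH\,\vartheta=-\alpha,\qquad\nabla_bH\,\vartheta=-\beta,\qquad\nabla_zH\,\vartheta=0.$$

Since $\alpha\circ\beta\ge0$, there is a diagonal matrix $D$ with entries $\pm1$ such that $D\alpha\ge0$ and $D\beta\ge0$. By [2, Lemmas 4.1 and 4.2], under the mixed P property the system $D\nabla_aH\,\vartheta\le0$, $D\nabla_bH\,\vartheta\le0$, $\nabla_zH\,\vartheta=0$ has only the solution $\vartheta=0$. Hence $\vartheta$, $\alpha$, and $\beta$ vanish. MFCQ for $g,h$ then gives $\lambda=0$.

By Lemma 2.1, the constraints are regular of order $0$ for both $\varphi_0$ and $\varphi_1$. The bound (2.9) holds for $\varphi_1$, and hence for $\varphi_0\ge\varphi_1$. The proofs of part 1 of Theorem 3.1 and of (3.3) use only regularity, this bound, Lemma 2.1, and Theorem 2.2. They therefore apply to $\varphi_0$.

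Part 1 gives the distance estimate. If $(E_p)$ held, (3.3) would give $x_j=x^*$ for every large $j$ with $x_j\in B(r_1)$. The algorithm would then have stopped. ⋄

Thus, if the iterates are bounded and the C-stationary points all satisfy $(E_p)$, the algorithm stops with a finite penalty parameter. This needs neither linear independence nor second-order stationarity of the iterates.

**5. Conclusions.** The local theory of the elastic mode in [2] extends from quadratic growth to growth of the penalty function of any finite order $p$, for $C^p$ data. If the constraints are also $C^{p+\gamma}$ and regular of order $\gamma$, one neighborhood serves for all large penalty parameters, both for isolation and for the convergence of the SQP iteration (3.2). In that setting, growth on the feasible set alone makes the adaptive elastic mode converge with error $O(c^{-1/(p+2\gamma)})$, whether or not Lagrange multipliers exist.

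Some regularity is necessary. Without it the neighborhood can shrink to a point even for $C^\infty$ data that satisfy the hypotheses of [2]. For analytic constraints and the $L_1$ mode, Theorem 3.4 identifies exactly when no flat perturbation can cause this.
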